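# Integrating external summary information that adjusts for unmeasured covariates: an efficiency bound and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** An external regression often adjusts for covariates $W$ that the internal study did not collect. We study when its summaries can still improve the fit of an internal parametric model. The studies sample a common population with bounded covariates and have sizes of the same order $n$. No model is assumed for $W$, and our lower bounds assume an arbitrarily small recording error in the summaries. We first derive a local asymptotic minimax bound for arbitrary asymptotically linear summaries.

For one least squares fit with a continuous $W$ of nonzero effect, the coefficients alone give no gain. Adding standard errors and the residual variance gives usable information if $W$ is scalar, and generically none otherwise. Adding the covariance matrix removes $W$ in any dimension.

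For logistic regression, under overlap and nondegeneracy conditions and with a continuous shared covariate, there is a sharp threshold. Suppose that $W$ takes $L\le\infty$ values, that its coefficient has size $b_n\to0$, and that derivatives of the log-likelihood are reported through order $d+1$. Put $\rho=d+1+\lfloor d/(L-1)\rfloor$. A parameter that would benefit from unadjusted coefficients still benefits if $\sqrt n\,b_n^\rho$ is bounded, and no parameter benefits if it diverges. The critical effect size is thus $n^{-1/2}$ with coefficients alone. With the covariance matrix it is $n^{-1/4}$, or $n^{-1/6}$ if $W$ is binary.

**Keywords and phrases:** Data integration, efficiency bound, Hermite–Padé approximation, omitted variables, summary information.

## 1. Introduction

Published regression results are an inexpensive source of information for a study that has its own individual-level data. Qin (2000) and Chatterjee et al. (2016) turned such results into constraints on the internal likelihood. Zhang et al. (2020) allowed for their sampling error, and Zhai and Han (2022, 2024) used penalties to select the components that agree with the internal population. Hu et al. (2022) derived the semiparametric efficiency bound. More recently, Huang et al. (2026) compared different kinds of summaries, and Wang and Lin (2026) gave a shrinkage estimator that is safe under heterogeneity.

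The common step in this work is to compare an external quantity with its internal counterpart. This step fails if the external model contains a variable that the internal study lacks, because the counterpart is then not identified. Kundu et al. (2019) handle differing covariate sets, but need a reference sample on all covariates. Zhai and Han (2024, Section 6) list the use of such external studies as an open problem.

In this article we take up that problem in the setting where (i) the internal study fits a parametric regression of $Y$ on $(X,Z)$, (ii) external studies regress $Y$ on $(X,W)$, and (iii) neither individual-level data on $W$ nor a model for it is available. We assume a common population, which isolates the difficulty caused by $W$. The impossibility results then hold all the more when the populations may differ.

We show that all first-order information comes from the linear combinations of the summaries' influence functions in which $W$ cancels (Theorem 1). We then find these combinations for the usual regression outputs. Zhai and Han (2024) consider coefficients accompanied by a covariance matrix, by standard errors, or by a sample size alone, and all three give gains in their simulations. With unmeasured covariates the three formats behave very differently (Theorem 2). The external regression family also matters (Theorems 3 and 4). For logistic regression, where exact cancellation fails, we find the best order of approximate cancellation and prove that no estimator gains beyond it (Theorem 5).

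Several ingredients are classical. The least squares identities go back to Cochran (1938), and versions involving standard errors are used in sensitivity analysis by Hosman et al. (2010) and Cinelli and Hazlett (2020). Gail et al. (1984) found a special role for linear and exponential regression when covariates are omitted from randomized trials. Lawless and Singhal (1978) approximated a submodel fit from the full fit and its covariance matrix, which is the idea behind our construction for $d=1$ and $L\ge3$. Latent variables are removed from moment conditions in other settings by Bonhomme (2012) and Schennach (2014). We also use a formula of Darboux (1876), and the simultaneous approximation of exponentials that originates with Hermite (1873). To our knowledge the bound, the classifications and the thresholds are new.

## 2. Method

### 2.1. Notation and setup

Let $O=(Y,X,Z)$, where $X$ includes an intercept, and let $W\in\mathbb R^m$ and $V=(X^T,W^T)^T$. Write $Q$ for the law of $(O,W)$ and $P$ for the law of $O$. The internal study observes $n$ independent copies of $O$ and assumes a conditional density $f(y\mid x,z;\beta)$ with true value $\beta_0$. The law $F$ of $(X,Z)$ and the law of $W$ given $O$ are unspecified.

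External study $k=1,\dots,K$ draws an independent sample of size $N_k$ from $Q$ and publishes a vector $\tilde\psi_k$, its *report*. We assume
$$
\tilde\psi_k-\psi_k=\mathbb Q_{N_k}\phi_k+o_p(n^{-1/2}),\qquad E\phi_k=0,\qquad \Sigma_k=E\phi_k\phi_k^T<\infty,
$$
where $\mathbb Q_{N_k}$ denotes the external sample average. Standard errors and covariance matrices, rescaled to have finite limits, count as part of the report. External models may be misspecified. We drop the index $k$ when $K=1$.

**Assumption 1.**

(i) $X,Z,W$ are bounded, $EY^4<\infty$, and $N_k/n\to c_k\in(0,\infty)$.

(ii) The internal model is differentiable in quadratic mean at $\beta_0$, with score $s$ and a nonsingular, consistently estimable information matrix $S$. The maximum likelihood estimator $\hat\beta$ has influence function $S^{-1}s$.

(iii) For $j=1,2$, the $\beta$-derivative of $\int y^jf(y\mid x,z;\beta)\,dy$ is bounded and continuous near $\beta_0$, uniformly in $(x,z)$, and equals $E(Y^js\mid x,z)$ at $\beta_0$.

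The target is $\ell^T\beta$ for a fixed $\ell\ne0$. Put $\phi_0=\ell^TS^{-1}s$. The internal tangent space is $\mathcal T=\operatorname{span}(s)\oplus L_0^2(F)$, and the projection of a function $g(O)$ onto it is
$$
\Pi g=E(g\mid X,Z)-Eg+E(gs^T)S^{-1}s .
$$

A number known to infinite precision can encode a whole sample, so lower bounds need some smoothing. Hu et al. (2022) impose a condition on the density of the report. We instead add independent $\mathcal N(0,\epsilon^2/n)$ recording errors to its entries. We call $B$ a *lower bound along laws* $Q_{n,\tau}$, $\tau\in\mathbb R$, if for every $\epsilon>0$ and all estimators $T_n$ based on the internal data and the recorded reports,
$$
\lim_{M\to\infty}\ \sup_{I\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in I}\ E_{Q_{n,\tau}}\min\big[n\{T_n-\ell^T\beta(Q_{n,\tau})\}^2,M\big]\ge B. \tag{1}
$$
Upper bounds are stated for $\epsilon=0$. Our estimators are smooth in the report, so recording errors change their normalized errors by $O_p(\epsilon)$. The *asymptotic risk* along one sequence of laws is $\lim_M\limsup_n$ of the expectation in (1).

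### 2.2. Estimation by eliminating the unmeasured covariates

Let $K=1$. Let $g(Y,X)$ be a vector of polynomials in $Y$ of degree at most two, whose coefficients are bounded functions of $X$ that can be estimated uniformly consistently. Its model-based internal mean is
$$
\hat Pg=n^{-1}\sum_{i=1}^n\int g(y,X_i)f(y\mid X_i,Z_i;\hat\beta)\,dy .
$$
Suppose that from the report and the internal data we can compute a statistic
$$
\Delta_n=\hat Pg-\mathbb Q_Ng+o_p(n^{-1/2}). \tag{2}
$$
Following Chen and Chen (2000), we use it as a control variate:
$$
\tilde\beta=\hat\beta-\hat C\hat\Lambda^{-1}\Delta_n,\qquad C=S^{-1}E(sg^T),\qquad \Lambda=\operatorname{var}(\Pi g)+c^{-1}\operatorname{var}(g). \tag{3}
$$
Since $g$ does not involve $W$, consistent estimates $\hat C$ and $\hat\Lambda$ are available from internal averages.

**Proposition 1.** *Under Assumption 1 and (2), with $\operatorname{var}(g)$ nonsingular, $\tilde\beta$ is regular and asymptotically normal with covariance $S^{-1}-C\Lambda^{-1}C^T$.*

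Section 3 constructs the statistics $\Delta_n$. All proofs are in the Appendix.

### 2.3. The efficiency bound

For $a=(a_1,\dots,a_K)$ put $g_a=\sum_ka_k^T\phi_k$, and define
$$
\mathcal A=\{a:\ g_a=E(g_a\mid O)\text{ a.s.}\},\qquad \mathcal G=\{g_a:a\in\mathcal A\}.
$$

**Theorem 1 (Efficiency bound).** *Under Assumption 1 there is a path $Q_\tau$ through $Q$ in the model, differentiable in quadratic mean, such that*
$$
B(\ell)=\min_{a\in\mathcal A}\Big\{\operatorname{var}(\phi_0-\Pi g_a)+\sum_kc_k^{-1}a_k^T\Sigma_ka_k\Big\} \tag{4}
$$
*is a lower bound along $Q_{\tau/\sqrt n}$. It equals the internal variance $\ell^TS^{-1}\ell$ if and only if $E(\phi_0g)=0$ for all $g\in\mathcal G$. If $K=1$ and the centered components of $g$ in Proposition 1 span $\mathcal G$, then $\ell^T\tilde\beta$ attains the bound.*

When there is no $W$, the minimum in (4) is unrestricted and is the bound of Hu et al. (2022). When $\mathcal G=\{0\}$, the reports give no gain for any target.

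### 2.4. Linear and generalized linear external models

Let $K=1$, and let $\eta=(\eta_X^T,\eta_W^T)^T$ be the limit of the external coefficient estimate $\tilde\eta$.

**Assumption 2.** $W$ has a Lebesgue density given $O$, the second moment matrix of $(Y,V)$ is nonsingular, and $\eta_W\ne0$.

Consider least squares first. Put $H=EVV^T$, $r=Y-\eta^TV$ and $\sigma^2=Er^2$. The classical covariance matrix estimates $\sigma^2H^{-1}/N$. For the regression without $W$, let $\theta$ be the coefficient vector, and put $r_0=Y-\theta^TX$ and $e=H_{XX}^{-1}X$. Let $\delta_j^T$ be the rows of $H_{XX}^{-1}H_{XW}$. Finally, put
$$
U=W-H_{WX}H_{XX}^{-1}X,\qquad \Gamma=EUU^T,\qquad \alpha=\Gamma\eta_W .
$$

**Theorem 2 (Least squares).** *Let Assumptions 1 and 2 hold.*

*(i) If only the coefficients are reported, then $\mathcal G=\{0\}$.*

*(ii) Suppose that the coefficients, classical standard errors and residual variance are reported. If $m=1$, then $\mathcal G$ is spanned by the centered versions of*
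$$
r_0^2\qquad\text{and}\qquad 2\delta_je_jr_0-\alpha e_j^2\quad\text{for all }j. \tag{5}
$$
*If $m\ge2$, $\alpha$ has at least two nonzero entries, and $\alpha,\delta_j$ are linearly independent for each $j$, then $\mathcal G=\{0\}$.*

*(iii) If the coefficients, classical covariance matrix and residual variance are reported, then $\mathcal G$ consists of all centered quadratic forms in $(Y,X)$, whatever $m$ is.*

*In (ii) with $m=1$ and in (iii), the estimator (3) attains the bound, provided that the spanning functions, with constants and duplicates deleted, have nonsingular covariance.*

The conditions for $m\ge2$ exclude only a null set of second moment matrices. For $m=1$ the gain is real. In a normal linear internal model containing $X$, the functions (5) strictly improve every coefficient of $X$ if all $\delta_j\neq0$.

Next consider a canonical generalized linear model. Its mean function $\mu$ is analytic with $\mu'>0$ on an open interval, and $\eta^TV$ stays in a compact part of that interval. The estimate solves $\mathbb Q_NV\{Y-\mu(\tilde\eta^TV)\}=0$. The report consists of $\tilde\eta$ and the information matrix $\tilde H=\mathbb Q_N\mu'(\tilde\eta^TV)VV^T$.

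**Theorem 3 (Generalized linear models).** *Let Assumptions 1 and 2 hold. Suppose that $X$ has non-intercept components, that these have a joint density, and that $Y$ is nondegenerate given $X$. If*
$$
\mu(t)-\mu_0=(\kappa_0+\kappa_1t)\,\mu'(t) \tag{6}
$$
*for some constants $\mu_0,\kappa_0,\kappa_1$, then the report determines $\mathbb Q_NX(Y-\mu_0)$ exactly. Otherwise every element of $\mathcal G$ has the form $a_0Y+g_0(X)$, and the quadratic form $\ell^TS^{-1}\ell-B(\ell)$ has rank at most one.*

Equation (6) says that the variance function is proportional to $|\mu-\mu_0|^{1-\kappa_1}$. Up to translation these are the Tweedie families (see Bar-Lev and Enis 1986). They include the normal, Poisson, gamma and inverse Gaussian families, but not the binomial.

### 2.5. Logistic external models

From now on $Y$ is binary and $\mu(t)=1/(1+e^{-t})$. A *report of order* $d\ge0$ consists of
$$
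\tilde\eta\qquad\text{and}\qquad \mathbb Q_N\,\mu^{(i)}(\tilde\eta^TV)\,V^{\otimes(i+1)},\quad i=1,\dots,d .
$$
It gives the derivatives of the log-likelihood at its maximum through order $d+1$. Order $0$ is the coefficient vector, and order $1$ adds the usual model-based covariance matrix.

**Assumption 3.**

(i) $X=(1,X_1,X_*^T)^T$, where $X_1$ has a density given $X_*$, and $EXX^T$ is nonsingular.

(ii) $P(Y=1\mid X,Z)$ is bounded away from $0$ and $1$.

(iii) Given $O$, $W$ has a density with respect to a probability measure $\nu$, and this density lies in $[1/A,A]$ for some constant $A$. The support $\mathcal W$ of $\nu$ is compact and lies in no hyperplane.

Both $X_*$ and $W$ may be discrete. Let $L\in\{2,3,\dots,\infty\}$ be the number of points of $\mathcal W$.

Suppose first that $K$ studies use different subvectors of $V$. Let $z_k(x_*,w)$ be the value of $x_1$ at which the $k$th linear predictor vanishes.

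**Theorem 4 (Fixed effects).** *Let Assumptions 1 and 3 hold. Suppose that each external model has an intercept, a nonzero coefficient for $X_1$, and a nonzero coefficient vector for $W$. For $k\ne l$, suppose that $z_k(X_*,w)$ differs almost surely from $z_l(X_*,w)$ and $z_l(X_*,w')$, where $w,w'$ are independent draws from $\nu$. Then $\mathcal G=\{0\}$ for reports of any finite order, even if sandwich covariance matrices are added.*

The condition on the $z_k$ is empty for $K=1$. By Fubini's theorem it otherwise excludes only a null set of intercepts.

Theorem 4 leaves open how small the effect of $W$ must be for a report to be useful. Let $K=1$. Call $Q_n$ a *weak-effect sequence* if:

- its $O$-marginal is $P$, or a local alternative $P_{\tau/\sqrt n}$ on a path in the internal model that is differentiable in quadratic mean, with the same bound on the covariates;
- Assumption 3(iii) holds with fixed $\nu$ and $A$;
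- $b_n=|\eta_W(Q_n)|\to0$.

Examples are given by the conditional densities $1+t_n\{Y-\mu(\theta^TX)\}\,v^T(w-\int w\,d\nu)$ with $t_n\to0$ and $v\ne0$, for which $b_n$ is of exact order $t_n$. Here $\theta$ is the limiting coefficient vector of the logistic regression of $Y$ on $X$ alone.

Define $C$ and $\Lambda$ by (3) with $g=X\{Y-\mu(\theta^TX)\}$. By Theorem 1, $S^{-1}-C\Lambda^{-1}C^T$ would be the efficient covariance had the external study omitted $W$ and reported its coefficients. Put
$$
\rho=d+1+\Big\lfloor\frac d{L-1}\Big\rfloor ,
$$
and let $\Delta_n$ be the statistic of Section 3.2, which uses knowledge of $\mathcal W$ when $L\le d+1$.

**Theorem 5 (Sharp threshold).** *Let Assumptions 1 and 3 hold, let the report have order $d$, and let $Q_n$ be a weak-effect sequence.*

*(i) If $d\ge1$ and $\sqrt n\,b_n^\rho\to0$, then*
$$
\sqrt n\{\tilde\beta-\beta(Q_n)\}\xrightarrow{d}\mathcal N(0,\,S^{-1}-C\Lambda^{-1}C^T).
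$$

*(ii) Fix $A$, a constant $A'<\infty$, and $\ell$ with $C^T\ell\ne0$. There are $\kappa,\kappa'>0$ such that $\ell^T(\hat\beta-\kappa\hat C\hat\Lambda^{-1}\Delta_n)$ has asymptotic risk at most $\ell^TS^{-1}\ell-\kappa'$ along every weak-effect sequence with $\limsup\sqrt n\,b_n^\rho\le A'$.*

*(iii) Suppose that $Q_n$ has $O$-marginal $P$ and that $X_1$ has a nonzero coefficient in $\theta$. Suppose that $\eta_W(Q_n)/b_n\to\bar\eta$, where $\bar\eta^Tw$ takes at least $\min(L,d+2)$ values on $\mathcal W$. If $\sqrt n\,b_n^\rho\to\infty$, then for each $\ell$ the internal variance $\ell^TS^{-1}\ell$ is a lower bound along weak-effect sequences $Q_{n,\tau}$ that have exactly the same population report as $Q_n$.*

The condition on the values of $\bar\eta^Tw$ always holds when $W$ is scalar. The critical effect size $n^{-1/(2\rho)}$ is as follows.

| Report | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|
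| Coefficients ($d=0$) | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| With covariance matrix ($d=1$) | $n^{-1/6}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| With third derivatives ($d=2$) | $n^{-1/10}$ | $n^{-1/8}$ | $n^{-1/6}$ |

Because the population reports in (iii) coincide, an infinitely large external sample would not help there either.

## 3. Implementation

### 3.1. Exact elimination

In Theorem 2(iii) the report determines the external second moment matrix of $(Y,X)$. We take for $\Delta_n$ its difference from the same matrix under $\hat P$.

In Theorem 2(ii) with $m=1$, the report determines the diagonal entries $\tilde h_j,\tilde h_W$ of $(\mathbb Q_NVV^T)^{-1}$. Put $\tilde\xi=\tilde\eta_W^2/\tilde h_W$. Let $\hat\theta$, $\hat\sigma_0^2$ and $\hat h_j^0$ be the values of $\theta$, $Er_0^2$ and $(H_{XX}^{-1})_{jj}$ under $\hat P$. The components of $\Delta_n$ are
$$
\hat\sigma_0^2-\tilde\sigma^2-\tilde\xi,\qquad (\hat\theta_j-\tilde\eta_j)^2+\tilde\xi\,(\hat h_j^0-\tilde h_j), \tag{7}
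$$
where $\tilde\sigma^2$ is computed with divisor $N$.

Under (6), with $\iota$ the unit vector of the intercept and $\tilde H_{X\cdot}$ the $X$-rows of $\tilde H$, we take
$$
\Delta_n=\hat P\{X(Y-\mu_0)\}-\tilde H_{X\cdot}(\kappa_0\iota+\kappa_1\tilde\eta).
$$

### 3.2. Approximate elimination in logistic regression

Put $q=\lfloor d/(L-1)\rfloor$ and $D=d+q=\rho-1$. Define a monic polynomial of degree $D$ by
$$
\lambda(u)=u^{D-Lq}\prod_{w\in\mathcal W}(u-\tilde\eta_W^Tw)^q ,
$$
read as $u^d$ when $q=0$. The exponent $D-Lq$ is nonnegative because $(L-1)q\le d$. Let
$$
G(t,u)=\frac1{D!}\sum_{i=0}^D(-1)^i\lambda^{(D-i)}(u)\,\mu^{(i)}(t+u). \tag{8}
$$

At $u=\tilde\eta_W^Tw$ with $w\in\mathcal W$, the terms with $i>d$ vanish. The term with $i=0$ is $\mu(t+u)$. For $1\le i\le d$, the entries of $X\lambda^{(D-i)}(\tilde\eta_W^TW)$ are polynomials in $V$ of degree at most $i+1$. Hence, by the external score equation,
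$$
\tilde M=\mathbb Q_NX\{Y-G(\tilde\eta_X^TX,\tilde\eta_W^TW)\}
$$
is a function of the report. We take
$$
\Delta_n=\hat P\big[X\{Y-G(\tilde\eta_X^TX,0)\}\big]-\tilde M. \tag{9}
$$

For example, let $W\in\{0,1\}$, $d=1$ and $b=\tilde\eta_W$. Then
$$
G(t,0)=\mu(t)+\tfrac b2\mu'(t),\qquad \tilde M=b\big(\tilde H_{XW}-\tfrac12\tilde H_{X\cdot}\iota\big).
$$
The remaining dependence on $W$ is the error of the trapezoid rule, and $|G(t,b)-G(t,0)|\le|b|^3/96$. For an odds ratio of $2$ this is below $0.0035$, whereas $W$ can change the fitted probability itself by about $0.17$.

## 4. Discussion

When an external model adjusts for unmeasured covariates, its covariance matrix carries the information needed to undo the adjustment. This is a reason to publish the matrix beyond its usual role in quantifying uncertainty.

Reports that are useless separately can be useful together. Suppose that $K$ least squares fits with residuals $r_k$ report coefficients only, and that $W$ has a density given $O$. Let $\eta_{kW}$ be their coefficient vectors for $W$, padded with zeros. If $\sum_kt_k\eta_{kW}=0$, then $X_j\sum_kt_kr_k\in\mathcal G$ for every $X_j$ shared by the fits. If instead the $\eta_{kW}$ are linearly independent, then $\mathcal G=\{0\}$. Indeed, an element of $\mathcal G$ is then a polynomial that is constant in $w$, and it vanishes at a $w$ that makes all residuals zero.

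Our positive results assume a common population. Combining $\Delta_n$ with the componentwise selection of Zhai and Han (2024) is natural, but we have not analyzed it. We also have not found the exact minimax risk when $\sqrt n\,b_n^\rho$ has a positive finite limit, and we have not studied finite-sample performance.

## Appendix: Proofs

We use two standard facts.

**(F1)** Suppose that experiments indexed by $\tau\in\mathbb R$ are locally asymptotically normal with information $\mathcal I>0$, and that the target changes by $\{\dot t\tau+o(1)\}/\sqrt n$. Then the left side of (1) is at least $\dot t^2/\mathcal I$. This is the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5).

**(F2)** Adding a fixed, independent, nonsingular Gaussian vector turns weak convergence into convergence in total variation. The densities converge pointwise, and Scheffé's lemma applies.

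### A.1. Proof of Proposition 1

By Assumption 1, $\hat Pg$ has influence function $\Pi g$. The two samples are independent, so $\sqrt n(\hat\beta-\beta_0,\Delta_n)$ is asymptotically normal with variances $S^{-1}$ and $\Lambda$ and cross-covariance $C$. This gives the stated covariance.

Along a path with score $\omega$ we have $E(\omega\mid O)\in\mathcal T$. By Le Cam's third lemma, the limit of $\sqrt n\Delta_n$ shifts by a multiple of $E\{(\Pi g-g)\omega\}=0$. Since $\hat\beta$ is regular, so is $\tilde\beta$. ∎

### A.2. Proof of Theorem 1

Let $a^*$ minimize (4), and write $B=B(\ell)$, which is positive. Put $\omega_0=\phi_0-\Pi g_{a^*}\in\mathcal T$ and $\gamma_k=c_k^{-1}\Sigma_ka_k^*$. Stack the $\gamma_k$ into $\gamma$ and the $\phi_k$ into $\phi$. The first-order condition for (4) is
$$
E(g_a\omega_0)=a^T\gamma\qquad(a\in\mathcal A). \tag{10}
$$

The vectors $E(\phi\omega_1)$, with $\omega_1$ bounded and $E(\omega_1\mid O)=0$, form a linear space. A vector $a$ is orthogonal to this space exactly when $g_a-E(g_a\mid O)$ is orthogonal to every bounded function, that is, when $a\in\mathcal A$. The space is therefore $\mathcal A^\perp$. By (10), we can choose such an $\omega_1$ with
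$$
E\{\phi(\omega_0+\omega_1)\}=\gamma .
$$

Write $\omega_0=t^Ts+\omega_F(X,Z)$. Define $Q_\tau$ by the parameter $\beta_0+\tau t$, the covariate law proportional to $\{1+\exp(-2\tau\omega_F)\}^{-1}dF$, and the conditional law $(1+\tau\omega_1)\,Q(dw\mid o)$. This path has score $\omega_0+\omega_1$, and its $O$-marginal has score $\omega_0$.

By Le Cam's third lemma, under $Q_{\tau/\sqrt n}$,
$$
\sqrt n(\tilde\psi_k-\psi_k)\xrightarrow{d}\mathcal N(\tau\gamma_k,\ c_k^{-1}\Sigma_k).
$$
By (F2), the recorded reports may be replaced in (1) by their Gaussian limits. The resulting experiment is locally asymptotically normal with information
$$
E\omega_0^2+\sum_k\gamma_k^T(c_k^{-1}\Sigma_k+\epsilon^2I)^{-1}\gamma_k\ \le\ E\omega_0^2+a^{*T}\gamma=B .
$$
By (10), the derivative of the target is
$$
\ell^Tt=E(\phi_0\omega_0)=E\omega_0^2+a^{*T}\gamma=B .
$$
In particular $\omega_0\ne0$, so the information is positive. Now (F1) gives the lower bound $B^2/B=B$.

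The objective in (4) equals $\ell^TS^{-1}\ell-2E(\phi_0g_a)$ plus a nonnegative quadratic form in $a$. This proves the second assertion. Under the conditions of the last assertion, (4) becomes
$$
\min_a\,(\ell^TS^{-1}\ell-2\ell^TCa+a^T\Lambda a)=\ell^T(S^{-1}-C\Lambda^{-1}C^T)\ell ,
$$
which is the variance in Proposition 1. ∎

### A.3. Proof of Theorem 2

Put $\zeta=\Gamma^{-1}U$. Block inversion gives $r=r_0-\alpha^T\zeta$ and shows that the components of $H^{-1}V$ are the $e_j-\delta_j^T\zeta$ and the $\zeta_l$.

Up to centering, the influence functions for $\eta$, $\sigma^2$ and $(H^{-1})_{ii}$ are $H^{-1}Vr$, $r^2$ and $-(H^{-1}V)_i^2$. For the report in (ii), a general linear combination is therefore, up to a constant,
$$
(a^Te+a_W^T\zeta)\,r+a_0r^2+\sum_jt_j(e_j-\delta_j^T\zeta)^2+\sum_lt_l'\zeta_l^2 .
$$
Given $O$, the vector $\zeta$ has a density. The variables $r_0,e_j$ are linearly independent. So the combination is free of $W$ exactly when its terms in $e_j\zeta$, $r_0\zeta$ and $\zeta\zeta^T$ vanish. This means
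$$
a_j\alpha+2t_j\delta_j=0\ \ \text{for all }j,\qquad a_W=2a_0\alpha,\qquad a_0\alpha\alpha^T=\sum_jt_j\delta_j\delta_j^T+\operatorname{diag}(t'). \tag{11}
$$
Its value is then $a^Te\,r_0+a_0r_0^2+\sum_jt_je_j^2$.

In (i), $a_0$, $t$ and $t'$ are zero. Since $\alpha\ne0$, (11) forces $a=0$ and $a_W=0$.

In (ii) with $m=1$, the last two equations only determine $a_W$ and $t'$. The first says that $(a_j,t_j)$ is proportional to $(2\delta_j,-\alpha)$, which gives (5). With $m\ge2$, the first equation gives $a_j=t_j=0$. Then $a_0\alpha\alpha^T$ is diagonal, so $a_0=0$.

In (iii) the report is a smooth reparametrization of the second moment matrix of $(Y,V)$. A quadratic form in $(Y,V)$ is free of $W$ exactly when it is a form in $(Y,X)$.

It remains to verify (2), which is immediate in (iii). For $m=1$, block inversion gives, under any law with nonsingular second moments,
$$
\theta_j-\eta_j=\delta_j\eta_W,\qquad h_j=h_j^0+\delta_j^2h_W,\qquad Er_0^2=\sigma^2+\eta_W^2/h_W,\qquad h_W=1/\Gamma .
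$$
Applied to the external empirical law, these identities show that (7) vanishes when $\hat P$ is replaced by $\mathbb Q_N$. The delta method now gives (2), with components
$$
r_0^2\qquad\text{and}\qquad 2(\theta_j-\eta_j)e_jr_0-\eta_W^2\Gamma e_j^2=\eta_W(2\delta_je_jr_0-\alpha e_j^2).
$$
Theorem 1 then gives attainment. ∎

### A.4. Proof of Theorem 3

Under (6), the score equation gives
$$
\mathbb Q_NX(Y-\mu_0)=\mathbb Q_NX(\kappa_0+\kappa_1\tilde\eta^TV)\mu'(\tilde\eta^TV)=\tilde H_{X\cdot}(\kappa_0\iota+\kappa_1\tilde\eta).
$$

For the converse, the influence functions of the report span the centered components of $V(Y-\mu)$ and $\mu'VV^T$. Up to a constant, an element of $\mathcal G$ is thus
$$
y\,a^Tv+R(v),\qquad R(v)=-a^Tv\,\mu(\eta^Tv)+p(v)\,\mu'(\eta^Tv),
$$
where $p$ is a polynomial of degree at most two. For almost every $(y,x)$, this function is constant in $w$ on a set of positive Lebesgue measure. By analyticity it is constant on its whole convex domain in $w$. Comparing two values of $y$ shows that $a_W=0$ and that $R$ is free of $w$.

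Keep one coordinate of $w$ that has a nonzero coefficient, set the others to zero, and replace that coordinate by $t=\eta^Tv$. Then
$$
-a_X^Tx\,\mu(t)+p^*(x,t)\,\mu'(t)
$$
is free of $t$, where $p^*$ has total degree at most two. This holds for a set of non-intercept covariate values of positive measure. It therefore holds for all values, since the expression is polynomial in them.

For a non-intercept coordinate $x_j$, the coefficient of the monomial $x_j$ is $-a_j\mu(t)+(k_0+k_1t)\mu'(t)$ for some $k_0,k_1$. It must be constant in $t$, and if $a_j\ne0$ this is (6). So if (6) fails, every element of $\mathcal G$ has the form $a_0Y+g_0(X)$. By Theorem 1, the nonnegative quadratic form $\ell^TS^{-1}\ell-B(\ell)$ then vanishes whenever $\ell^TS^{-1}E(sY)=0$. Its rank is at most one. ∎

### A.5. Proof of Theorem 4

**Lemma 1.** *Let $a\ne0$ and $b$ be real, and let $p_0,\dots,p_R$ be polynomials, not all zero. The meromorphic function $\sum_ip_i(x)\mu^{(i)}(ax+b)$ has a pole, and all its poles lie on the line $\operatorname{Re}x=-b/a$.*

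*Proof.* The poles of $\mu^{(i)}$ are the odd multiples of $\pi\sqrt{-1}$, and each has order $i+1$. Take the largest $i$ with $p_i\ne0$. Among the infinitely many poles, choose one at which $p_i$ does not vanish. The other terms have lower order there and cannot cancel it. ∎

A sandwich matrix is a function of the information matrix and $\mathbb Q_N(Y-\mu)^2VV^T$. Taking $d\ge1$ without loss of generality, study $k$ therefore contributes to $g_a$, up to a constant,
$$
p_0(v)(y-\mu)+p(v)(y-\mu)^2+\sum_{i=1}^dp_i(v)\mu^{(i)},
$$
with polynomial coefficients and with $\mu$ evaluated at the $k$th linear predictor. For binary $y$ we have $(y-\mu)^2=y+(1-2y)\mu-\mu'$. The coefficients of $\mu,\mu',\mu'',\dots$ are thus
$$
-p_0+(1-2y)p,\qquad p_1-p,\qquad p_2,\ \dots \tag{12}
$$

Let $a\in\mathcal A$. For both values of $y$ and almost all $(x_*,w,w')$, the difference $g_a(y,x,w)-g_a(y,x,w')$ vanishes for a set of $x_1$ of positive measure. It therefore vanishes as a meromorphic function of $x_1$.

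Fix $k$. For almost every $(x_*,w)$ we can choose such a $w'$ with $z_k(x_*,w')\ne z_k(x_*,w)$, because $\mathcal W$ lies in no hyperplane. By the condition on the $z_l$, only study $k$ evaluated at $w$ can then contribute poles on the line $\operatorname{Re}x_1=z_k(x_*,w)$. By Lemma 1, the polynomials (12) vanish at $(\cdot,x_*,w)$ for $y=0$ and $y=1$. So $p$ and all $p_i$ vanish almost surely. This holds for each $k$, and $Eg_a=0$, so $g_a=0$. ∎

### A.6. Proof of Theorem 5

We write $\lesssim$ for inequalities up to constants that do not depend on $n$.

Along a weak-effect sequence, $P(Y=1\mid V)$ is bounded away from $0$ and $1$, and $EVV^T$ is uniformly nonsingular. The population log-likelihood is therefore uniformly coercive, and uniformly strongly concave on compact sets. So $\eta_n=\eta(Q_n)$ is bounded, and the score equation for $X$ gives $\eta_n\to(\theta,0)$. Since all variables are bounded, the usual Taylor expansion shows that the report is asymptotically linear about its population value, with uniformly bounded influence functions.

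**Parts (i) and (ii).** The derivative of (8) in $u$ telescopes, which is Darboux's formula:
$$
\partial_uG(t,u)=(-1)^D\lambda(u)\,\mu^{(D+1)}(t+u)/D! .
$$
All roots of $\lambda$ are $O(|\tilde\eta_W|)$. Integrating from $0$ to $\tilde\eta_W^Tw$ gives
$$
|G(t,\tilde\eta_W^Tw)-G(t,0)|\lesssim|\tilde\eta_W|^\rho
$$
uniformly in $t\in\mathbb R$ and $w\in\mathcal W$. Hence (9) can be written as
$$
\Delta_n=(\hat P-\mathbb Q_N)X\{Y-G(\tilde\eta_X^TX,0)\}+R_n,\qquad |R_n|\lesssim|\tilde\eta_W|^\rho,
$$
where $R_n$ depends on the external sample only.

The function $G(\tilde\eta_X^Tx,0)$ is smooth in $\tilde\eta$, and equals $\mu(\theta^Tx)$ at $\tilde\eta=(\theta,0)$. The two samples have the same law of $X$. Stochastic equicontinuity for this bounded, smooth, finite-dimensional family gives
$$
\Delta_n=\hat Pg-\mathbb Q_Ng+R_n+o_p(n^{-1/2}),\qquad |R_n|\lesssim b_n^\rho+|\tilde\eta-\eta_n|^\rho . \tag{13}
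$$

If $d\ge1$, then $\rho\ge2$. In (i) we therefore have $R_n=o_p(n^{-1/2})$. The leading terms of (13) involve only $O$, so the proof of Proposition 1 gives the stated limit.

For (ii), put $a=\Lambda^{-1}C^T\ell$. By (13), every weak limit point of the normalized error has the form $\xi_0-\kappa(\xi_1-\xi_2)$. The pair $(\xi_0,\xi_1)$ comes from the internal sample and is centered Gaussian with the covariance of $(\phi_0,a^T\Pi g)$. The variable $\xi_2$ comes from the external sample and is independent of that pair. By (13), its second moment is bounded uniformly over the sequences considered. The asymptotic risk is thus at most
$$
\ell^TS^{-1}\ell-2\kappa\,\ell^TC\Lambda^{-1}C^T\ell+O(\kappa^2),
$$
and a small $\kappa$ proves (ii).

**Part (iii).** Put $J=\min(L,d+2)$, so that $\rho=d+1+\lfloor d/(J-1)\rfloor$. The next two lemmas show that $W$ cannot be cancelled to higher order than in (8).

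**Lemma 2.** *Let $u_1,\dots,u_J$ be distinct real numbers, and let $\pi_1,\dots,\pi_J$ be polynomials of degree at most $d$. If the functions $e^{u_lz}\pi_l(z)$ have the same Taylor coefficients through $z^\rho$, then every $\pi_l$ is zero.*

*Proof.* Let $\pi(z)$ be the common Taylor polynomial of degree at most $\rho$. Let $\chi(u)$ be the coefficient of $z^\rho$ in $e^{-uz}\pi(z)$. Then $\chi$ is a polynomial of degree at most $\rho$, and $(-1)^j\chi^{(j)}(u)$ is the coefficient of $z^{\rho-j}$ in the same product.

At $u=u_l$ the product agrees with $\pi_l$ through $z^\rho$. So $\chi$ has a zero of order at least $\rho-d$ at each $u_l$. Since $(J-1)(\rho-d)>d$, it has at least $J(\rho-d)>\rho$ zeros counted with multiplicity. Thus $\chi=0$, which gives $\pi=0$ and then $\pi_l=0$. ∎

Let $\mathcal H_n$ be the span of the components of $V\{Y-\mu(\eta_n^TV)\}$ and of $\mu^{(i)}(\eta_n^TV)V^{\otimes(i+1)}$, $1\le i\le d$, all centered under $Q_n$. A law under which every element of $\mathcal H_n$ has mean zero has the same population report as $Q_n$.

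**Lemma 3.** *For large $n$, uniformly over $h\in\mathcal H_n$ and with expectations under $Q_n$,*
$$
E|h|\lesssim b_n^{-\rho}\,E|h-E(h\mid O)| .
$$

*Proof.* Write $b=b_n\le1$, $t=\eta_{n,X}^Tx$ and $u_w=\eta_{n,W}^Tw/b$. Let $\|\cdot\|$ be the $L^1$ norm under the law of $X$. Up to centering,
$$
h=-y\,p_0(x,w)+F_w(x),\qquad F_w(x)=\sum_{i=0}^dp_i(x,w)\,\mu^{(i)}(t+bu_w),
$$
for polynomials $p_i$ of degree at most $d+1$. Put $M(w)=\sum_i\|p_i(\cdot,w)\|$. Assumption 3 gives
$$
E|h|\lesssim\int M\,d\nu,\qquad \iint\|F_w-F_{w'}\|\,d\nu(w)\,d\nu(w')\lesssim E|h-E(h\mid O)| . \tag{14}
$$
For the second inequality, compare two conditionally independent copies of $W$ given $O$ on the event $Y=0$.

*Step 1.* For polynomials $C_j(x)$ of degree at most $d+1$ and large $n$,
$$
\sum_{j=0}^{d+\rho}\|C_j\|\lesssim\Big\|\sum_{j=0}^{d+\rho}C_j\,\mu^{(j)}(t)\Big\| . \tag{15}
$$
To see this, first take $t=\theta^Tx$. By Lemma 1 applied in $x_1$, the right side vanishes only if all $C_j(X)=0$ almost surely. Both sides are then norms on the same finite-dimensional space, so they are equivalent. The inequality persists for large $n$ because $\eta_{n,X}\to\theta$.

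*Step 2.* Fix $\delta>0$. Take $w_1,\dots,w_J\in\mathcal W$ whose values $u_{w_l}$ are at least $\delta$ apart. Put
$$
\bar M=\max_lM(w_l),\qquad \varepsilon=\max_l\|F_{w_l}-F_{w_1}\| .
$$
Taylor expansion about $t$ gives
$$
\Big\|F_{w_l}-\sum_{j=0}^{d+\rho}C_{jl}\,\mu^{(j)}(t)\Big\|\lesssim\bar Mb^{\rho+1},\qquad C_{jl}=\sum_{i\le\min(j,d)}p_i(\cdot,w_l)\frac{(bu_{w_l})^{j-i}}{(j-i)!}.
$$
By (15), $\|C_{jl}-C_{j1}\|\lesssim\varepsilon+\bar Mb^{\rho+1}$.

Now $b^{-j}C_{jl}$ is the coefficient of $z^j$ in $e^{u_{w_l}z}\pi_l(z)$, where $\pi_l(z)=\sum_ib^{-i}p_i(x,w_l)z^i$. By Lemma 2, the linear map from $(\pi_l)$ to the differences of these coefficients for $j\le\rho$ is injective. Its smallest singular value is bounded below on the compact set of bounded, $\delta$-separated tuples. Applying this at each $x$ and integrating, we obtain
$$
\bar M\le\max_l\sum_ib^{-i}\|p_i(\cdot,w_l)\|\lesssim b^{-\rho}\varepsilon+b\bar M .
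$$
Since $b\to0$, it follows that $\bar M\lesssim b^{-\rho}\varepsilon$.

*Step 3.* Choose $J$ distinct values of $\bar\eta^Tw$ on $\mathcal W$, and choose $\delta$ so that they are at least $6\delta$ apart. Let $\mathcal W_l$ be the set where $\bar\eta^Tw$ is within $\delta$ of the $l$th value. Each $\mathcal W_l$ has positive $\nu$-measure.

Given any $w\in\mathcal W$, discard the set whose value is closest to $\bar\eta^Tw$. For large $n$, the point $w$ together with one point from each remaining set forms a $\delta$-separated tuple. Applying Step 2 with $w_1=w$ and averaging over the other points gives
$$
M(w)\lesssim b^{-\rho}\int\|F_{w'}-F_w\|\,d\nu(w').
$$
Integrating over $w$ and using (14) proves the lemma. ∎

We now hide a change in $\beta$ by changing the law of $W$ given $O$. Fix $\tau$. Let $P_{n,\tau}$ have parameter $\beta_0+\tau S^{-1}\ell/\sqrt n$ and covariate law $F$. Write $dP_{n,\tau}/dP=1+v_n$. Assumptions 1(iii) and 3(ii) give $\|v_n\|_\infty\lesssim n^{-1/2}$.

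By Lemma 3, the rule
$$
h-E(h\mid O)\ \longmapsto\ -E(v_nh),\qquad h\in\mathcal H_n,
$$
is a well-defined linear functional on a subspace of $L^1(Q_n)$. Its norm is $O(n^{-1/2}b_n^{-\rho})=o(1)$. By the Hahn–Banach theorem it is represented by a function $\omega_n^0$ with $\|\omega_n^0\|_\infty\to0$. Put $\omega_n=\omega_n^0-E(\omega_n^0\mid O)$ and
$$
dQ_{n,\tau}=(1+v_n+\omega_n)\,dQ_n .
$$

For large $n$ this is a probability law with $O$-marginal $P_{n,\tau}$. Every $h\in\mathcal H_n$ has mean zero under it, since $E(\omega_nh)=-E(v_nh)$. So it has the same population report as $Q_n$. Its density relative to $Q_n$ tends uniformly to one, so it is again a weak-effect sequence, with $2A$ in place of $A$.

The normalized report has the same centering under $Q_n$ and $Q_{n,\tau}$, and its asymptotic covariances under the two laws differ by $o(1)$. Along any subsequence on which these covariances converge, the two Gaussian limits agree. By (F2), the total variation distance between the two laws of the recorded report tends to zero.

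In (1) we may therefore replace the report by a variable that is independent of the internal data and whose law does not depend on $\tau$. The information and the derivative of the target then both equal $\ell^TS^{-1}\ell$, and (F1) completes the proof. ∎

## References

Bar-Lev, S. K. and Enis, P. (1986). Reproducibility and natural exponential families with power variance functions. *Annals of Statistics* **14** 1507–1522.

Bonhomme, S. (2012). Functional differencing. *Econometrica* **80** 1337–1385.

Chatterjee, N., Chen, Y.-H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *Journal of the American Statistical Association* **111** 107–117.

Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. *Journal of the Royal Statistical Society: Series B* **62** 449–460.

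Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. *Journal of the Royal Statistical Society: Series B* **82** 39–67.

Cochran, W. G. (1938). The omission or addition of an independent variate in multiple linear regression. *Supplement to the Journal of the Royal Statistical Society* **5** 171–176.

Darboux, G. (1876). Sur les développements en série des fonctions d'une seule variable. *Journal de Mathématiques Pures et Appliquées (3)* **2** 291–312.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* **71** 431–444.

Hermite, C. (1873). Sur la fonction exponentielle. *Comptes Rendus de l'Académie des Sciences* **77**.

Hosman, C. A., Hansen, B. B. and Holland, P. W. (2010). The sensitivity of linear regression coefficients' confidence limits to the omission of a confounder. *Annals of Applied Statistics* **4** 849–870.

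Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Huang, M.-Y., Qin, J. and Huang, C.-Y. (2026). Integration of individual participant and aggregate data under dataset shift: summary statistic comparison and scalable computation. arXiv:2603.01378.

Kundu, P., Tang, R. and Chatterjee, N. (2019). Generalized meta-analysis for multiple regression models across studies with disparate covariate information. *Biometrika* **106** 567–585.

Lawless, J. F. and Singhal, K. (1978). Efficient screening of nonnormal regression models. *Biometrics* **34** 318–327.

Qin, J. (2000). Combining parametric and empirical likelihoods. *Biometrika* **87** 484–490.

Schennach, S. M. (2014). Entropic latent variable integration via simulation. *Econometrica* **82** 345–385.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

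Wang, R. and Lin, X. (2026). Divide-and-shrink: an efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Zhai, Y. and Han, P. (2022). Data integration with oracle use of external information from heterogeneous populations. *Journal of Computational and Graphical Statistics* **31** 1001–1012.

Zhai, Y. and Han, P. (2024). Integrating external summary information under population heterogeneity and information uncertainty. *Electronic Journal of Statistics* **18** 5304–5329.

Zhang, H., Deng, L., Schiffman, M., Qin, J. and Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. *Biometrika* **107** 689–703.
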